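# Weighted Set Cover in Minor-Free Metrics via Quasi-Uniform Separators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quasi-uniform sampling gives constant-factor approximations for weighted covering problems whose unweighted versions have approximation schemes. We close this gap for balls in every edge-weighted graph that excludes a fixed minor, by giving a randomized polynomial time approximation scheme. Weights and radii are arbitrary, and no ball is enlarged. More generally, for service costs that are nondecreasing in distance, we match the best service attainable within a given budget while exceeding the budget by a factor of at most $1+\varepsilon$. The main tool is a random balanced separator that harms each individual light ball with small probability. Approximation schemes for weighted disks in the plane and for fractional set cover packing follow.

**Keywords:** Set cover, excluded minors, separators, approximation

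## 1. INTRODUCTION

In weighted set cover we seek the lightest subfamily of a given family that covers a ground set. We study the case where the sets are balls in the shortest-path metric of a graph. For unrestricted graphs this is the general problem. Planar graphs already capture covering points by disks [15].

Local search gives polynomial time approximation schemes (PTASs) for unweighted problems on disks [11, 17], but its analysis fails with weights. Varadarajan [21] introduced quasi-uniform sampling, which bounds the probability that each individual set enters a net, and asked whether the weighted guarantees could be made to match the unweighted ones. Chan, Grant, Könemann and Sharpe [5] refined his method to a constant factor for disks. Browne and Chang [4] recently obtained a constant factor for balls in planar graphs.

Published guarantees of $1+\varepsilon$ come with restrictions. Li and Jin [14] treat unit disks. Mustafa, Raman and Ray [16] treat arbitrary disks, and Pilipczuk, van Leeuwen and Wiese [18] equal-radius balls in planar graphs, both in quasi-polynomial time. In minor-free graphs, the embedding approach of Filtser and Le [9] enlarges the radius. For planar facility location with service cost equal to distance, a PTAS is known [7].

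### 1.1 Our Contribution

An instance consists of a connected graph $G=(V,E)$ with nonnegative edge lengths and a set of *objects*. An object $o$ has a center in $V$, a radius $r(o)$ and a weight $w(o)\ge0$. Put
$$\delta(v,o)=\operatorname{dist}(v,\text{center of }o)-r(o).$$
Each vertex $v$ has a nondecreasing function $c_v$ with values in $[0,\infty]$, given as a table. The service cost of a set $S$ of objects is
$$\operatorname{cost}(S)=\sum_{v\in V}\ \min_{o\in S}c_v(\delta(v,o)).$$

**Theorem 1.** *Fix $h$. There is a randomized algorithm that takes an instance of size $n$ on a $K_h$-minor-free graph, a budget $B$, and $0<\varepsilon<1$, and runs in time $n^{O(\varepsilon^{-5})}$. With probability at least $1-1/n$, it returns a set $S$ with*
$$w(S)\le(1+\varepsilon)B\qquad\text{and}\qquad \operatorname{cost}(S)\le\min_{w(O)\le B}\operatorname{cost}(O).$$

Throughout, hidden constants may depend on $h$.

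**Corollary 2.** *The following problems have randomized PTASs.*

*(a) In $K_h$-minor-free graphs: covering given vertices, or a given number of them, by balls of minimum total weight.*

*(b) In $K_h$-minor-free graphs: minimizing $w(S)+\operatorname{cost}(S)$.*

*(c) In the plane: weighted set cover, hitting set and dominating set for arbitrary disks.*

Part (a) applies to every minor-closed class except the class of all graphs, where the problem is general set cover.

The quasi-polynomial schemes [3, 16, 18] guess a separator of the optimal solution. Their loss accumulates over logarithmically many levels, so they need separators of polylogarithmic complexity. We instead sample separators without knowing the solution. At scale $s$, our separator buys objects of total weight $O(s)$ and harms each object $o$ with probability $O((w(o)/s)^{1/24})$. These probabilities are summable over the scales above $w(o)$. We collect the separators in a polynomial-size catalogue, and a dynamic program assembles a solution from it. The program uses several decompositions at once, so that every object remains intact in most of them.

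We borrow several ideas. Buying objects along a separator follows [15, 16, 18], and our treatment of vortices is in the spirit of [1]. Section 3.1 adapts breadth-first layering partitions [6] and Gromov's filling arguments [12]. Retaining only the separators adjacent to the current component follows [2]. Reweighting to obtain an oblivious distribution follows [19].

### 1.2 Consequences for Set Cover Packing

In fractional set cover packing, we assign nonnegative fractions to covers so that each object receives at most 1 in total, and we maximize the sum of the fractions. This models the lifetime of a sensor network with preemptive scheduling. Quasi-uniform sampling compares the packing with the minimum depth of a point [21]. We compare it with the optimum.

**Corollary 3.** *Fractional set cover packing has a randomized PTAS for balls in $K_h$-minor-free graphs, and for disks in the plane.*

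**Organization of the Paper.** Section 2 reduces separation in $G$ to separation on surfaces. Section 3 constructs the catalogue. Section 4 proves Theorem 1 and Corollary 2, and Section 5 proves Corollary 3.

## 2. PRELIMINARIES

Object $o'$ *beats* $o$ at $v$ if $\delta(v,o')<\delta(v,o)$, with ties resolved by a fixed order on the objects. It *matches* $o$ at $v$ if it beats or equals $o$. Fix a shortest-path tree $T_o$ rooted at the center of each object $o$. The triangle inequality gives:

> **(∗)** If $z$ is an ancestor of $v$ in $T_o$ and $o'$ beats $o$ at $z$, then $o'$ beats $o$ at $v$.

A *guard* for a vertex set $Z$ is a set $S$ of objects. The pair $(Z,S)$ *exposes* $o$ if there is a vertex of $Z$ at which $o$ beats every member of $S$.

We use the structure theorem of Robertson and Seymour [20], in the polynomial time form of [8]. A $K_h$-minor-free graph has a tree decomposition in which adjacent bags share $O(1)$ vertices and every torso has the following form. (A torso is a bag with these shared sets completed to cliques.) After deleting a set $X$ of $O(1)$ *apices*, it is the union of a graph $G_0$, drawn on a surface of Euler genus $O(1)$, and $O(1)$ disjoint *vortices*. Each vortex meets $G_0$ in vertices $x_1,\dots,x_p$ that lie in this order on the boundary of its own empty disc. It has a path decomposition $J_1,\dots,J_p$ of width $O(1)$ with $x_j\in J_j$.

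We may assume that $G_0$ is nonempty. In each disc draw a wheel with rim $y_1,\dots,y_p$, padded if $p<3$, and join $y_j$ to $x_j$. Let $W$ be the set of wheel vertices. Add further vertices and edges to obtain a simplicial triangulation $M$ of the surface. We call $(M,X,W)$ a *chart*.

Add all these triangulations to $G$, placing new vertices in the corresponding bags. Give new vertices zero service cost, and make new edges so long that old distances are unchanged. Each torso minus its apices is now the union of $M$ and the vortices. From now on $n$ also bounds the numbers of vertices and charts.

**Lemma 4.** *There is a constant $a\ge2$, bounding $|X|$ and the Euler genus of every chart, such that the following hold.*

*(a) If $u,v\in V(M)$ are joined by a path $P$ in $G-X$, then they are joined by a path of $M$ that lies in $P\cup W$ and has at most $a$ vertices in $W$.*

*(b) For every probability measure $\nu$ on $V$, there are a chart and a measure $\nu'$ on $V(M)$, of total at most $a$, with this property. If all components of $M-Z$ have $\nu'$-measure at most $1/2$, then adding $X$ and at most $a|Z\cap W|$ other vertices to $Z$ gives a set $Z^*$ such that all components of $G-Z^*$ have $\nu$-measure at most $1/2$.*

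*Proof.* (a) Replace excursions of $P$ outside the bag by torso edges, and passages through a vortex by passages through its wheel. This connects $u$ to $v$ in $M$ within $P\cup W$. A shortest such path has at most three vertices in each wheel.

(b) Choose a bag whose removal leaves components of measure at most $1/2$. Each component adds its measure to each of its $O(1)$ neighbors. Discard the measure on $X$. Each vortex vertex $v\notin V(M)$ passes its measure to some $y_j$ with $v\in J_j$. This defines $\nu'$.

Let $Z^*$ consist of $Z$, $X$, and all $J_j$ with $y_j\in Z$. For a bag vertex $v\notin Z^*$, the set $(\{v\}\cap V(M))\cup\{y_j:v\in J_j\}$ is connected in $M-Z$. Vertices adjacent in the torso give intersecting or adjacent sets. Hence a component of $G-Z^*$ that meets the bag has all its measure represented in a single component of $M-Z$. The other components have measure at most $1/2$ by the choice of the bag. ∎

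## 3. QUASI-UNIFORM SEPARATORS

In this section we fix a chart and a scale $1\le s\le2n^3$, and assume that all weights lie in $[1,n^2]$. Put $g(o)=(s/w(o))^{1/24}$, so that $g(o)\le n$.

Every family of paths is taken to be closed under subpaths, and a subpath inherits its guard. A *cluster* of a family $\mathcal P$ is a vertex set in which any two vertices, equal or not, are the ends of a path in $\mathcal P$. The family has *width* at most $b$ if $M$ has a tree decomposition in which each bag is covered by $b$ clusters.

Given a nonnegative function $y$ on the objects, call a guarded path *$y$-good* if
$$\sum_{o\text{ exposed}}y(o)g(o)\le C\sum_o y(o),$$
where $C$ is a sufficiently large constant.

**Theorem 5.** *For every constant $A$, one can sample in polynomial time a catalogue of guarded paths in $M$, with guards of weight $O(s)$, such that for each fixed $y$ the $y$-good paths have width $O(1)$ with probability at least $1-n^{-A}$.*

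### 3.1 Links and Bands

Sums of edge sets and of face sets are taken modulo 2. A cycle is an edge set in which all degrees are even. Modulo boundaries of face sets, the cycles of $M$ form a space of dimension at most $a$. Every boundary bounds exactly two face sets, which are complementary.

Suppose that some paths of $M$, including all edges, are designated as *links*. Join two vertices whenever they lie on a common link, and let $d$ be the resulting graph metric. Fix a root, and let $f(v)$ be the $d$-distance of $v$ from it. A *level* is a component of $M[f=m]$. A *band* is a component of $M[f\in\{m,m+1\}]$, indexed by $m\ge-1$. Every face lies in a band, and every level lies in exactly two.

**Lemma 6.** *For all $u,v$ in a common band, let $P_{uv}$ be a path of $M$ joining them, equal to the edge $uv$ if there is one.*

*(a) These paths have width at most $a+1$.*

*(b) For every vertex measure and every constant $\lambda>0$, one can find in polynomial time $O(1)$ of these paths whose removal leaves components with at most a $\lambda$ fraction of the measure.*

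*Proof.* (a) Let $\Gamma$ be the incidence graph of levels and bands. Map an edge inside a level to zero, and an edge between two levels to the two-edge path through its band. This sends cycles to cycles and face boundaries to zero. Every cycle of $\Gamma$ is an image, since levels and bands are connected. So a spanning tree of $\Gamma$ omits at most $a$ edges. Use this tree, with the levels and bands as bags, and add the level of each omitted edge to all bags.

(b) It suffices to treat a probability measure and $\lambda=3/4$, since we can repeat the argument on components that remain too heavy.

Call a triple or quadruple of vertices *local* if it lies in a band. We first show that the sum of all faces is a sum of boundaries of local quadruples, regarded as abstract tetrahedra.

Assign each face to the band containing it whose index is the minimum of $f$ on the face. The boundary of the faces assigned to a band is a sum of cycles, one in each of its levels. The two bands containing a level give it the same cycle. Cone off this cycle from a vertex of the level, and add the cone to the faces of both bands. Each band now holds a sum of triples with zero boundary. Coning from one of its vertices writes this as a sum of boundaries of quadruples. Summing over the bands cancels the added cones and proves the claim.

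For a local triple $\tau=uvz$, let $\gamma(\tau)=P_{uv}+P_{vz}+P_{zu}$. Choose at most $a$ of these cycles that form a basis of their span modulo boundaries. Add to each $\gamma(\tau)$ the unique combination of basis cycles that makes it a boundary, and call the result $\tilde\gamma(\tau)$. It lies in at most $3(a+1)$ paths.

Move the measure of each vertex to an incident face. If a face receives at least $1/4$, remove its edges and we are done. If both sides of some $\tilde\gamma(\tau)$ have measure at most $3/4$, remove its paths. This also suffices, because all faces incident with a remaining component lie on one side.

Otherwise every $\tilde\gamma(\tau)$ has a side $I(\tau)$ of measure less than $1/4$, and $I(\tau)=\{\tau\}$ when $\tau$ is a face. For a local quadruple, the sum of its four sets $I(\tau)$ has zero boundary and measure less than 1, so it is empty. By the claim, the sum of all faces is then empty, a contradiction. The required paths can be found by trying all triples. ∎

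The next lemma shows that a long band forces a quadratic amount of mass.

**Lemma 7.** *Let $\mathcal P$ have width at most $b$. Let some vertex sets of $M$, called regions, have nonnegative masses with total $\mu$. Take as links:*

- *all edges of $M$;*
- *every path of $\mathcal P$ such that the regions it meets have total mass less than 1;*
- *for each region and any two of its vertices, an arbitrarily prescribed path of $M$ joining them.*

*Then every band has $d$-diameter $O(b(1+\sqrt\mu))$.*

*Proof.* Suppose a band of index $m$ contains $u$ and a vertex at distance at least $(a+1)\Delta$ from $u$, for an integer $\Delta$. Map each vertex $z$ to the point
$$F(z)=(\xi,\eta)=(m-f(z),\ d(u,z)),$$
and extend $F$ linearly over edges and faces. We use the maximum norm in the plane. The image of a link, and hence of a region, has diameter at most 1. The *degree* of a face set at a generic point is the parity of the number of its faces whose images contain that point. It changes only across the image of the boundary.

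*Step 1: a large triangle of degree one.* Choose $v_0,\dots,v_{a+1}$ in the band with $d(u,v_j)=j\Delta$. Let $R_j$ be a walk from the root to $v_j$ along a shortest chain of links. Each $z\in R_j$ satisfies $f(z)+d(z,v_j)\le m+2$. So $F(R_j)$ lies in the wedge $|\eta-j\Delta|\le\xi+2$.

Join $R_{j-1}$ to $R_j$ by a path in the band, obtaining a closed walk $\gamma_j$. Some nonempty collection of these $a+1$ walks sums to the boundary of a face set $\Sigma$. Let $\gamma_i$ be in the collection, and consider the triangle
$$T=\{\xi>0,\ \ (i-1)\Delta+\xi+2<\eta<i\Delta-\xi-2\}.$$
The band maps into $\xi\le0$, so $F(\partial\Sigma)$ misses $T$. A ray from a generic point of $T$, in the direction of decreasing $\xi$, misses all the wedges. It crosses the band path of $\gamma_j$ an odd number of times exactly when $j=i$. Thus $\Sigma$ has degree 1 throughout $T$.

*Step 2: each large square in $T$ has mass nearby.* Let $Q\subset T$ be an axis-parallel square of side $200b$. We claim that the regions whose images come within distance 3 of $Q$ have total mass at least 1.

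Suppose not. Then a path of $\mathcal P$ whose image starts within distance 1 of $Q$ never reaches distance 2 from its start, because its initial part up to that moment would be a link. Consequently, the faces incident with any one cluster cover, within $Q$, only a subset of a square of side 4.

Root a tree decomposition witnessing the width of $\mathcal P$. For a node $x$, let $D_x$ be the set of vertices that occur only in its subtree. Let $\Sigma_x$ be the set of faces of $\Sigma$ incident with $D_x$. Call $x$ *odd* if $\Sigma_x$ has degree 1 on more than half of $Q$. The root is odd.

The bags of an odd node $x$ and its parent give at most $2b$ squares of side 4. Call a generic point of $Q$ *free* if its horizontal and vertical lines avoid these squares. Free points make up more than nine tenths of $Q$, and any two can be joined within $Q$ while avoiding the squares.

For $x$ and each child $x'$, a boundary edge of $\Sigma_x$ or $\Sigma_{x'}$ either belongs to $\partial\Sigma$ or has its ends in the two bags. So all their degrees are constant on the free points. Moreover, at a free point the degree of $\Sigma_x$ is the sum of the degrees of the $\Sigma_{x'}$. Hence every odd node has an odd child, which is impossible in a finite tree.

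If $\Delta/b$ exceeds a suitable constant, $T$ contains $\Omega(\Delta^2/b^2)$ such squares at mutual distances greater than 8. No region is counted for two of them, so $\mu=\Omega(\Delta^2/b^2)$. ∎

### 3.2 Separators for a Known Weighting

**Lemma 8.** *Given $y$, one can compute in polynomial time a family of guarded paths of width at most $a+1$, in which every guard weighs at most $2s$ and every path satisfies*
$$\sum_{o\text{ exposed}}y(o)g(o)=O\Big(\sum_o y(o)\Big).$$

*Proof.* Let $N_1$ be a large constant and $N_{j+1}=N_j^3$. *Class $j$* consists of the objects with $N_j^2\le s/w(o)<N_{j+1}^2$. Rescale $y$ on each class $j$, unless it vanishes there, to obtain masses with total $N_j^2$.

Let $S_0$ contain the best object of each class at each apex. Then $w(S_0)\le a\sum_j s/N_j^2\le s$. Let $L_j=O(N_j)$ be the bound of Lemma 7 for $b=a+1$ and $\mu=N_j^2$. Put
$$E_{j,i}=\prod_{l=j}^{i}(a+2)L_l .$$
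For large $N_1$ we have $(a+2)L_l\le N_l^{7/6}$, and therefore $E_{1,i}\le N_i^{7/4}$.

Starting from the lightest class, we construct families $\mathcal P_j$ of width at most $a+1$ with two properties:

- every path exposes class-$i$ mass at most $E_{j,i}$, for each $i\ge j$;
- every guard consists of $S_0$ and further objects of total weight at most $\max_{i\ge j}E_{j,i}\,s/N_i^2$.

Beyond the last class, take one path between every two vertices, guarded by $S_0$.

Given $\mathcal P_{j+1}$, define the region of a class-$j$ object $o$ as the set of $v\in V(M)$ at which

1. $o$ beats every member of $S_0$;
2. the class-$j$ objects beating $o$ have mass less than 1;
3. for each $i>j$, the class-$i$ objects beating $o$ have mass at most $E_{j+1,i}$.

Give this region the mass of $o$. We apply Lemma 7 and guard the three kinds of links as follows.

*An edge* is guarded by $S_0$ and the best object from classes $\ge j$ at each end. It exposes nothing in those classes.

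*A link from $\mathcal P_{j+1}$* keeps its guard. The class-$j$ objects that beat this guard at a vertex $v$ of the link form an initial segment of the ranking of class $j$ at $v$. All of them satisfy conditions 1 and 3. If one violated condition 2, those satisfying it would have mass at least 1, and the path would not be a link. So every exposed class-$j$ object has its region met by the link, and their total mass is less than 1.

*For $u,v$ in the region of $o$*, consider their paths to the center in $T_o$. These avoid $X$, by (∗) and condition 1. Prescribe the $u$–$v$ path that Lemma 4(a) derives from them. Guard it by $S_0$, by $o$, and by the best object from classes $\ge j$ at each of its vertices in $W$. By (∗), an exposed object of these classes beats $o$ at $u$ or at $v$.

Thus every link exposes class-$j$ mass less than 2, and class-$i$ mass at most $2E_{j+1,i}$ for $i>j$. Join any two vertices of a band by a path contained in at most $L_j$ links, using the edge if they are adjacent. Guard it by the union of the guards of those links. By Lemma 6(a), these paths form the required $\mathcal P_j$.

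In $\mathcal P_1$, guards weigh at most $2s$. A path exposes at most an $N_i^{-1/4}$ fraction of the mass of class $i$, and $g\le N_i^{1/4}$ on that class. Objects in no class have $g=O(1)$. ∎

### 3.3 Proof of Theorem 5

Let $\ell_0$ be a large constant and $t_0=4\ell_0$. A *cell* is a pair $(U,\mathcal A)$, where $\mathcal A$ consists of at most $t_0$ disjoint connected subsets of $M$ and $U$ is a component of $M-\bigcup\mathcal A$.

A *cut* of the cell is a union $Z\subseteq U$ of at most $\ell_0$ paths such that each component $U'$ of $U-Z$ has at most $|U|/2$ vertices and is adjacent to at most $t_0$ sets among the members of $\mathcal A$ and the components of $Z$. Together with these adjacent sets, $U'$ forms a *child cell*.

**Lemma 9.** *For every cell, one can sample in polynomial time a cut with a guard of weight $O(s)$ that exposes each object $o$ with probability $O(1/g(o))$.*

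*Proof.* First suppose that $y$ is given. Apply Lemma 7 to the family of Lemma 8. The regions are the members of $\mathcal A$, each of mass 1, with prescribed paths inside them. Apply Lemma 6(b) with $\lambda=1/2$ to the counting measure on $U$, and again to a measure with one unit on a vertex of each member of $\mathcal A$.

The resulting paths lie in $O(\sqrt{t_0})\le\ell_0/2$ links. Let $Z$ be the part of the union of these links that lies in $U$. It is a union of at most $\ell_0$ paths from Lemma 8, some possibly single vertices. Each link meets at most two members of $\mathcal A$. So a component of $U-Z$ is adjacent to at most $t_0/2+\ell_0$ old sets and $\ell_0$ new ones, and $Z$ is a cut. With the union of the guards of its paths, it satisfies $\sum_{\text{exposed}}yg\le C_1\sum y$ for a constant $C_1$.

Now start with $y\equiv1$ and run $T=\lceil n\log_2n\rceil$ rounds. In each round, compute such a cut and multiply $y(o)$ by $1+g(o)/n$ for every exposed $o$. If $o$ is exposed $N$ times, then
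$$2^{Ng(o)/n}\le n\,e^{C_1T/n},$$
so $N/T=O(1/g(o))$. Output one of the $T$ cuts uniformly at random. ∎

To prove Theorem 5, let $\Lambda$ be a large multiple of $\log n$. Start from the cell $(V(M),\emptyset)$ with counter 0. At a cell with counter $z$, draw independent cuts numbered $1,\dots,\Lambda-z$ by Lemma 9. Recurse on the children of cut $j$ with counter $z+j$. The catalogue consists of the paths of all these cuts, each with the guard of its cut.

A cell containing a given vertex is determined by a sequence of positive integers with sum at most $\Lambda$. Hence there are at most $n2^\Lambda$ cells.

Fix $y$. By Markov's inequality, each cut satisfies the inequality defining goodness with probability at least $1/2$, conditional on earlier draws. From the first cell onward, follow the first good cut in each cell. A given vertex is removed after at most $1+\log_2n$ good cuts. By a Chernoff bound and a union bound, with probability at least $1-n^{-A}$ every vertex is removed before its counter runs out.

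The cells followed form a tree. Give the cell $(U,\mathcal A)$ with cut $Z$ the bag $Z\cup\bigcup\mathcal A$. A component of a cut is retained as long as it is adjacent to the current $U$, so these bags form a tree decomposition of $M$. Each bag is covered by $(t_0+1)\ell_0$ good paths. ∎

## 4. WEIGHTED SET COVER

We now prove Theorem 1. Assume $B>0$ and $n\ge2/\varepsilon$, as the other cases can be solved directly. Discard objects heavier than $B$, and replace each weight $w$ by $\lfloor wn/(\varepsilon B)\rfloor+1$. Weights are now integers in $[1,n^2]$, and an optimal set $O$ weighs at most $n/\varepsilon+n$.

It suffices to match $\operatorname{cost}(O)$ using rounded weight at most $(1+2\varepsilon)(n/\varepsilon+n)$. Such a solution has original weight at most $(1+2\varepsilon)(1+\varepsilon)B$, and we can rescale $\varepsilon$.

### 4.1 The Algorithm

Let $K$ be a sufficiently large multiple of $\varepsilon^{-4}$. Put $k=\lceil K^{1/4}\rceil$, $\ell=\lceil C_2\sqrt K\rceil$ and $t=4\ell$, where $C_2$ is a large constant chosen before $K$. In particular $t\le K$.

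Sample an independent catalogue for each chart, each power of two up to $2n^3$, and each of $O(\log n)$ recursion depths. A *track* is a path in a catalogue or in some $T_o$. A *wall* is a connected vertex set that is a union of at most $\ell$ tracks.

A *frame* consists of

- a family $\mathcal A$ of at most $t$ disjoint walls, and a component $U$ of $G-\bigcup\mathcal A$;
- a family $\mathcal B$ of at most $\ell$ disjoint walls inside $U$;
- an interval in the list of *pieces*. The pieces are the components of $U-\bigcup\mathcal B$ and the single vertices of $\bigcup\mathcal B$, sorted by least vertex.

The *extent* of the frame is the union of the pieces in its interval. An *item* is a catalogue guard or a single object. A *stock* is a union of $O(K^{5/4})$ items.

A *plan* is a rooted tree of depth $O(\log n)$ whose nodes are pairs $(Y,H)$, where $Y$ is an intersection of $k$ extents and $H$ is a stock. The root is $(V,\emptyset)$. An internal node has at most five children, and their vertex sets partition its own. Passing from stock $H$ to a child's stock $H'$ has *price* $w(H'\setminus H)$. At a leaf, the vertices of $Y$ are served by $H$.

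The union of all stocks in a plan weighs at most the total price, and serves every vertex at least as well as its leaf does. A frame is described by $O(K)$ tracks, so there are $n^{O(K^{5/4})}=n^{O(\varepsilon^{-5})}$ possible nodes. Dynamic programming over node, depth and integer price finds the plan of least service cost within the allowed price. We output the union of its stocks.

It remains to show that, with high probability, some plan has price at most $(1+2\varepsilon)w(O)$ and service cost at most $\operatorname{cost}(O)$.

### 4.2 States

Let $\sigma(v)$ be the best member of $O$ at $v$. The *route* of $v$ is its path to the root of $T_{\sigma(v)}$, including $v$. By (∗), every vertex $z$ on this route has $\sigma(z)=\sigma(v)$.

We build the plan from *states*. A state has $k$ frames, and $Y$ is the intersection of their extents. Each wall carries a *label*, which is a union of $O(\sqrt K)$ items. Each object of $O$ carries at most 100 *marks* from $\{1,\dots,k\}$.

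A wall vertex $z$ is *safe* if some object in the label of its wall matches $\sigma(z)$ at $z$. A vertex $v\in Y$ is *settled* by a frame if the first wall vertex of that frame on its route is safe. By (∗), the label then contains an object matching $\sigma(v)$ at $v$.

A vertex of $Y$ settled by no frame is *open*. An object is *present* if it equals $\sigma(v)$ for some open $v$. We maintain two invariants.

> **(I1)** In each frame, every component of $U-\bigcup\mathcal B$ is adjacent to at most $t$ walls.
>
> **(I2)** If $v$ is open and its route meets a wall of frame $i$, then $\sigma(v)$ has mark $i$.

Initially there are no walls and no marks, and every extent is $V$.

Put $\beta=1/199$. At scale $s$, a present object with $m$ marks has *size*
$$\varphi(o)=\min\{1,\ w(o)/s\}^{\,1+\beta-2\beta m}.$$
The exponent is $1+\beta$ for $m=0$, at most $1-\beta$ for $m\ge1$, and zero for $m=100$. Other objects have size zero. A present object is *heavy* if its size is 1, and *light* otherwise.

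A state with at most $K$ present objects is *terminal*. We give it scale 0 and regard all its present objects as heavy. In every other state, the scale is chosen so that the total size is exactly $K$. This forces $s>1$, and the initial scale is at most $n^3$.

The stock of a state consists of its labels and its at most $K$ heavy objects. In a terminal state, the stock matches $\sigma(v)$ at every $v\in Y$. So a plan whose leaves are terminal states has service cost at most $\operatorname{cost}(O)$.

### 4.3 Splitting a State

Consider a nonterminal state of scale $s$. Use the catalogues for its depth and for the least power of two that is at least $s$. Assume for now that the $\varphi$-good paths have width $O(1)$ in every chart.

**Lemma 10.** *Let $\mathcal A$ consist of at most $t$ disjoint walls, and let $\nu$ be a measure on $V$. There are sets $X$ and $Z$, with $|X|\le a$, such that every component of $G-Z$ has at most half the measure. The set $Z$ is a union of $O(\sqrt K)$ sets, with a constant independent of $C_2$, each of one of three types:*

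*(i) a subset of a wall;*

*(ii) a stem, meaning a subpath of a route that avoids the walls;*

*(iii) a $\varphi$-good path $P$ that avoids the walls and has two further properties. If the route of a vertex of $P$ meets a wall, then it meets $X$ no later. Also, the set $Q(P)$ of present objects $\sigma(z)$, over all $z\in P$ whose routes avoid $X$, has total size less than 1.*

*Proof.* Take the chart given by Lemma 4(b). The *anchor* of a vertex is the first vertex of $X\cup\bigcup\mathcal A$ on its route, if there is one. Define regions in $M$ as follows.

- For each wall $A$ and each component of $A-X$, take the vertices anchored in that component, with mass 1.
- For each present $o$, take the vertices $z$ with $\sigma(z)=o$ and no anchor, with mass $\varphi(o)$.

At most $a$ walls meet $X$, and each of them splits into at most $(a+1)\ell$ components. So the total mass is $O(K)$. Two vertices of a region are joined in $G-X$ within two stems and at most one wall. Prescribe the path that Lemma 4(a) derives from this connection.

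Apply Lemma 7 to the good paths. Any two vertices of a band are joined within $O(\sqrt K)$ links. Using Lemma 4(a), reroute each such path to have at most $a$ vertices in $W$. Lemma 6(b), with $\lambda=1/(2a)$, and Lemma 4(b) now give a separator of $G$. Apart from $O(1)$ vertices, it lies outside $W$ and within $O(\sqrt K)$ links.

Let $Z$ consist of those exceptional vertices, the edges and good paths among these links, and the stems and wall parts underlying the prescribed paths among them. A single vertex has type (i) or (ii). A good path that is a link misses every region of mass 1, so it has type (iii). ∎

**The split.** By averaging, there is an $i$ such that the present objects with mark $i$ have total size at most $100K/k$. Only frame $i$ will change. Let $\nu$ place $\varphi(o)$ at the center of each present object without mark $i$. These centers are distinct. By (I2), all open vertices of such an object lie in the piece containing its center.

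Split the interval of frame $i$ into a median piece and two intervals, each of measure at most $K/2$. If the median piece is a wall vertex, these three parts define the children.

Otherwise call the median piece $U'$, and let $\mathcal A'$ be the family of walls adjacent to it. For $v\in U'$, the first wall on the route of $v$, if there is one, belongs to $\mathcal A'$. Apply Lemma 10 to $\mathcal A'$ twice: with $\nu$, and with one unit on a vertex of each wall. Let $Z$ be the union of the two separators. Let $\mathcal B'$ consist of the components of $G[Z\cap U']$.

A set of type (ii) or (iii) is either contained in $U'$ or disjoint from it. For large $C_2$, therefore, $Z\cap U'$ is a union of at most $\ell$ tracks, and $Z$ meets at most $\ell$ old walls. Every component of $U'-Z$ is adjacent to at most $t/2+2\ell=t$ walls. This proves (I1).

Each piece of $(U',\mathcal A',\mathcal B')$ has measure at most $K/2$. Split their list at its median as well. Together with the two earlier intervals, this gives at most five children. In each, the extent of frame $i$ has measure at most $K/2$.

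**Labels and marks.** Define the *representative* of a vertex $x$ with respect to $\mathcal A'$ as follows.

- If the first wall vertex on its route is safe, take a fixed label object witnessing this.
- If its route meets no wall and $\sigma(x)$ is present, take $\sigma(x)$.
- Otherwise $x$ has no representative.

A representative of $x$ matches $\sigma(x)$ at $x$. It either belongs to the stock or is light, and so weighs less than $s$. All vertices of a stem have the same representative.

All new walls receive the same label. It consists of the guards of the type (iii) paths, the representatives of the stems, and the representatives of the vertices in the two sets $X$. Adding it to the stock has price $O(\sqrt K)s$. The plan pays this once, in a one-child step before the split.

For each type (iii) path $P$, give mark $i$ to the members of $Q(P)$ that $P$ exposes. These objects have size less than 1, so they had fewer than 100 marks.

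**Lemma 11.** *Settled vertices remain settled, and (I2) holds in every child.*

*Proof.* It suffices to consider a vertex $v\in U'\cap Y$ whose route now meets a new wall first, at a vertex $z$. We may assume that $v$ was settled by frame $i$, or that it was open and $\sigma(v)$ lacked mark $i$. In both cases $v$ has a representative, and $z$ has the same one.

If $z$ lies on a stem of $Z$, this representative is in the new label, so $z$ is safe. Otherwise $z$ lies on a type (iii) path $P$. If the route of $z$ meets the corresponding set $X$, it does so no later than it meets an old wall. Then $z$ shares its representative with a vertex of $X$, and is again safe.

In the remaining case, the route avoids $X$ and all old walls. Thus $v$ was open and $\sigma(v)\in Q(P)$. Either the guard of $P$ makes $z$ safe, or $\sigma(v)$ is exposed and receives mark $i$. ∎

**The new scales.** Let $R$ be the set of objects newly marked by one path. A new mark multiplies the size of $o$ by $(s/w(o))^{2\beta}$, and $8\beta<1/24$. Hölder's inequality and goodness bound the new total size of $R$ by
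$$\Big(\sum_{o\in R}\varphi(o)\Big)^{3/4}\Big(\sum_{o\in R}\varphi(o)\,(s/w(o))^{1/24}\Big)^{1/4}=O(K^{1/4}).$$
There are $O(\sqrt K)$ such paths. Write $\varphi'$ for sizes at scale $s$ after marking. Then
$$\sum_{o\text{ has mark }i}\varphi'(o)\le100K/k+O(K^{3/4})=O(K^{3/4}).\tag{1}$$

By Lemma 11, no new object becomes present. An object without mark $i$ can be present only in the child whose $i$th extent contains its center. Each child therefore has total size at most $K/2+O(K^{3/4})\le0.6K$ at scale $s$.

All size exponents are at most 2, so this total is still below $K$ at scale $0.8s$. By continuity, every nonterminal child can be given a scale of at most $0.8s$.

The recursion thus has depth $O(\log n)$ and polynomially many states. The states at one depth depend only on catalogues of smaller depths. By Theorem 5 and a union bound, our assumption on the good paths holds throughout with probability at least $1-1/n$.

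### 4.4 The Price of the Plan

For a present object at scale $s$, define
$$\psi(o)=\begin{cases}w(o)\big(2-(w(o)/s)^\beta\big)&\text{if }o\text{ is light and unmarked},\\ s\,\varphi(o)&\text{otherwise.}\end{cases}$$
For fixed marks, $\psi$ is continuous in $s$, vanishes at 0, and has derivative at least $\beta\varphi$ away from $s=w(o)$. Since $\varphi$ is nonincreasing in $s$, lowering the scale to at most $0.8s$ reduces $\psi(o)$ by at least $\beta s\varphi(o)/5$.

The *credit* of a state is
$$\sum_{o\text{ light}}w(o)+\varepsilon\sum_{o\text{ present}}\psi(o).$$
We claim that it covers the price of the split together with the credits of the children.

Once the new label is bought, a child pays only for objects that have become heavy. Its price plus its credit is therefore at most a sum over its present objects. Each contributes $\varepsilon$ times its new value of $\psi$, plus its weight if it was light in the parent.

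An object without mark $i$ is present in at most one child. It releases credit at least $\varepsilon\beta s\varphi(o)/5$. By (1), these objects have total size at least $K/2$.

An object with mark $i$ contributes at most $2s\varphi'(o)$ to each of at most five children. Indeed, its new $\psi$ is at most $s\varphi'(o)$. So is its weight if it was light, because its exponent is at most 1.

Including the price of the label, the net change is at most
$$O(K^{3/4})\,s-\varepsilon\beta Ks/10 .$$
This is negative when $K$ is a sufficiently large multiple of $\varepsilon^{-4}$, which proves the claim.

Initially no object is marked, so $\psi(o)\le2w(o)$. The price of the initial heavy objects plus the initial credit is at most $(1+2\varepsilon)w(O)$. This completes the proof of Theorem 1. ∎

### 4.5 Proof of Corollary 2

For (a), let $c_v$ be 1 if $v$ is a designated vertex and $\delta>0$, and 0 otherwise. For both (a) and (b), try $B=0$ and all powers of $1+\varepsilon$ spanning the range from the least positive weight to the total weight. Return the best feasible result.

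For (c) we use the reduction of [15]. Draw all segments between the input points and disk centers, and insert vertices at the crossings. The resulting planar graph preserves the distances between input points and centers. For rational input, edge lengths can be rounded down to polynomially many bits without changing any containment or intersection.

Set cover is then a case of (a). For hitting set, the objects are the points, with radius 0, and the center of a disk of radius $r$ demands $\delta\le r$. For dominating set, the objects are the disks, with the same demands. ∎

## 5. FRACTIONAL SET COVER PACKING

We prove Corollary 3 by the standard reweighting reduction [10]. Assume that a cover exists, so that the optimum $\lambda^*$ lies in $[1,n]$. For any weights with total $\omega$, averaging over an optimal packing shows that some cover weighs at most $\omega/\lambda^*$.

Start with unit weights and run $T=\lceil\varepsilon^{-2}n\ln n\rceil$ rounds. In each round, find a $(1+\varepsilon)$-approximate cover by Corollary 2, repeating the call to make failure unlikely. Multiply the weights of its members by $1+\varepsilon$. If the most frequently chosen object occurs $N$ times, then
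$$(1+\varepsilon)^N\le n\exp\big(\varepsilon(1+\varepsilon)T/\lambda^*\big).$$
Since $\ln n\le\varepsilon^2T/\lambda^*$, this gives $N\le(1+O(\varepsilon))T/\lambda^*$. Assigning the fraction $1/N$ to each of the $T$ covers yields a feasible packing of value $(1-O(\varepsilon))\lambda^*$. ∎

## 6. CONCLUSIONS

For balls in minor-free metrics, arbitrary weights do not obstruct an approximation scheme. Our proof uses shortest paths through (∗), so small union complexity alone is not enough for it. Some further hypothesis is unavoidable, since fat triangles admit no PTAS unless P = NP [13].

Two questions remain for minor-free graphs. Can the catalogue of Theorem 5 be built deterministically? Can the structure theorem be avoided, giving a reasonable dependence on $h$?
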